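# Minimax testing in sup-norm beyond the exact separation constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is observed on $[0,1]$ in Gaussian white noise of level $\varepsilon$. The zero signal is tested against the functions of a given Hölder or Sobolev class whose sup-norm is at least $r$. Lepski and Tsybakov found the constant $C^*$ at which, for $r=C\psi_\varepsilon$ with $\psi_\varepsilon$ the minimax rate, the minimax sum of errors drops from 1 to 0. We study this sum itself. For periodic classes and all $\varepsilon$ and $r$, the shifts and sign changes of one function form a least favourable prior, and the corresponding test is exactly minimax. For $r\asymp\psi_\varepsilon$ this gives the non-periodic risk up to a positive power of $\varepsilon$. We also obtain an explicit asymptotic formula for the risk. It holds uniformly from the critical window around $C^*$ up to any constant below a second threshold $C^{**}$, beyond which the end-points of $[0,1]$ determine the error exponent. It gives the separation radius with relative error $o(1/\ln(1/\varepsilon))$. For tests of fixed level, the expansion in the critical window involves the Landau law.

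## 1. Introduction

Suppose that we observe
$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le1,$$
where $W$ is a standard Wiener process, $0<\varepsilon<1$, and $f$ is a function on $\mathbf R$. We test $H_0:f\equiv0$ against
$$H_1:\ f\in\Lambda(r)=\Big\{f:\ \rho(f)\le L,\ \sup_{[0,1]}|f|\ge r\Big\}.$$
The semi-norm $\rho$ depends on a pair $(\beta,p)$. Let $l$ be the largest integer less than $\beta$. In the Hölder case, $p=\infty$, $\beta>0$, and $\rho(f)$ is the Hölder constant of order $\beta-l$ of $f^{(l)}$. In the Sobolev case, $1\le p<\infty$, $\beta$ is an integer with $\beta p>1$, and $\rho(f)=\|f^{(\beta)}\|_p$. The parameters $\beta,p,L$ are fixed and known. Put
$$\alpha=\beta-1/p,\qquad\theta=\frac{2\alpha}{2\alpha+1},\qquad\psi_\varepsilon=(\varepsilon^2\ln(1/\varepsilon))^{\theta/2}.$$
The minimax risk, over possibly randomized tests $T$, is
$$R_\varepsilon(r)=\inf_T\Big(\mathbf P_0(T=1)+\sup_{f\in\Lambda(r)}\mathbf P_f(T=0)\Big).$$

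The rate $\psi_\varepsilon$ for Hölder classes is due to Ingster (see Ingster (1993)). Lepski (1993), for $p=\infty$ and $\beta\le1$, and Lepski and Tsybakov (2000, Theorem 1), for all the classes above, found the exact separation constant $C^*$: the risk $R_\varepsilon(C\psi_\varepsilon)$ tends to 1 if $C<C^*$ and to 0 if $C>C^*$. For Hölder classes, with the supremum taken away from the end-points, Dümbgen and Spokoiny (2001) located the transition within $(1\pm\delta_\varepsilon)C^*\psi_\varepsilon$ whenever $\delta_\varepsilon\sqrt{\ln(1/\varepsilon)}\to\infty$, using a test that does not depend on $L$. The same precision was reached in several dimensions by Datta and Sen (2021), and for volatility by Brutsche and Riepl (2026). We know of no sharper published result for these alternatives.

More is known when the alternative is a finite set of orthogonal signals. Stable limits for the likelihood ratio go back to Dobrushin (1958) and Burnashev and Begmatov (1990). The normal shape of the transition is the "degenerate" asymptotics of Ingster and Suslina (2003), and error exponents for sparse vectors are studied by Mukherjee and Sen (2020). For one convex alternative, the nearest point gives an exactly minimax test (Burnashev (1979)). For finite unions of convex sets, Goldenshluger, Juditsky and Nemirovski (2015) give nearly optimal tests.

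The set $\Lambda(r)$ is a union of a continuum of convex sets. For every class considered by Lepski and Tsybakov we prove the following.

* The periodic problem reduces exactly, for every $\varepsilon$, to a maximization over one function. For $r\asymp\psi_\varepsilon$, its risk differs from $R_\varepsilon(r)$ by $O(\varepsilon^c)$ (Theorem 1).
* One formula gives $R_\varepsilon(r)$ with error $o(1/\sqrt{\ln(1/\varepsilon)})$ in the critical window, and gives $R_\varepsilon(C\psi_\varepsilon)$ up to a factor $1+o(1)$ for $C^*<C<C^{**}$. For $C\ge C^{**}$ we find the exponent (Theorem 2).
* In the critical window, the same precision is obtained for tests of fixed level (Theorem 3).

## 2. Main results

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbf L_2(\mathbf R)$, $\|\cdot\|_I$ for the norm of $\mathbf L_2(I)$, and $v_s=v(\cdot-s)$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

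If $p=1$, we read $\rho(f)$ as the total variation of $f^{(\beta-1)}$. This changes the risk of no test. Indeed, mollifying $f$ and rescaling it about a point where $|f|\ge r$ approximates it, uniformly on $[0,1]$, by smooth members of $\Lambda(r)$.

We begin with the exact result. Let $\mathcal F^\circ$ be the class of 1-periodic functions with $\rho(f)\le L$, where for $p<\infty$ the semi-norm is taken over one period. Let $R^\circ_\varepsilon(r)$ be the minimax risk against $\{f\in\mathcal F^\circ:\sup|f|\ge r\}$. Define
$$S_f=e^{-\|f\|_{[0,1]}^2/(2\varepsilon^2)}\int_0^1\cosh\Big(\varepsilon^{-2}\int_0^1f_t\,dY\Big)dt,\qquad\mathcal B(f)=\mathbf E_0\min(S_f,1).$$
Thus $\mathcal B(f)$ is the Bayes risk against the signal $\pm f_t$ with uniform sign and shift.

**Theorem 1.** *(i) For all $\varepsilon$ and $r>0$, the functional $\mathcal B$ attains its maximum over $\{f\in\mathcal F^\circ:f(0)\ge r\}$. For any maximizer $f^\circ$, the test $I\{S_{f^\circ}>1\}$ is minimax in the periodic problem, and $R_\varepsilon^\circ(r)=\mathcal B(f^\circ)$.*

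*(ii) If $r/\psi_\varepsilon$ stays in a compact subset of $(0,\infty)$, then for some $c>0$*
$$R^\circ_\varepsilon(r)\le R_\varepsilon(r)\le R^\circ_\varepsilon(r)+O(\varepsilon^c).$$

Explicit asymptotics are expressed through the solution $g$ of the optimal recovery problem (Donoho (1994), Lepski and Tsybakov (2000))
$$\max g(0)\quad\text{subject to}\quad\|g\|\le1,\ \ \rho(g)\le1.$$
The solution exists by compactness, and $\|g\|=\rho(g)=1$ by scaling. It is unique by strict convexity, and hence even. Put
$$g_0=g(0),\qquad\omega=\inf\{\|v\|_{[0,\infty)}:\ \rho(v)\le1,\ v(0)\ge g_0\}\in(0,2^{-1/2}],$$
$$C^*=g_0L^{1-\theta}\Big(\frac4{2\alpha+1}\Big)^{\theta/2},\qquad C^{**}=C^*(1-\omega)^{-\theta/2},$$
$$\lambda=\Big(\frac{4\ln(1/\varepsilon)}{2\alpha+1}\Big)^{1/2},\qquad\mu=\lambda\Big(\frac r{C^*\psi_\varepsilon}\Big)^{1/\theta},\qquad a=\frac12\Big(1-\frac{\lambda^2}{\mu^2}\Big).$$
The radii $C^*\psi_\varepsilon$ and $C^{**}\psi_\varepsilon$ correspond to $a=0$ and $a=\omega/2$.

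The accuracy $w$ with which a shift of $\mu g$ can be located in unit noise, and an index $H$, are defined in three cases:

* **(A)** If $p<\infty$ or $\beta>1/2$, then $H=1$ and $w=(\mu\|g'\|)^{-1}$.
* **(B)** If $p=\infty$ and $\beta=1/2$, then $H=1$ and $w=\sqrt2/(\mu\sqrt{\ln\mu})$.
* **(C)** If $p=\infty$ and $\beta<1/2$, then $H=\beta+1/2$ and $w=(c_\beta\mu^2)^{-1/(2\beta+1)}$, where $c_\beta=\int_{\mathbf R}(|y-1|^\beta-|y|^\beta)^2dy$.

Let $B_H$ be a standard two-sided fractional Brownian motion, with $B_1(\tau)=\tau B_1(1)$. For $-1/8\le a\le2/5$ set
$$Q_a=\ln\int_{\mathbf R}e^{B_H(\tau)-(1-a)|\tau|^{2H}/2}d\tau,\qquad J_H(a)=-\frac1a\ln\mathbf Ee^{-aQ_a},\qquad J_H(0)=\mathbf EQ_0.$$
The function $J_H$ is finite and continuous (see the proof of Lemma 6). A Gaussian integration gives
$$J_1(a)=\frac12\ln\frac{2\pi}{1-a}-\frac{\ln(1-a)}{2a},\qquad J_1(0)=\frac12\ln(2\pi e).$$
Finally, let
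$$\nu=\frac2{2\alpha+1}\ln\frac L\mu+\ln\frac2w-J_H(a),\qquad x=a\mu-\frac\nu\mu,\qquad\Delta=\frac{\varphi(x)}\mu .$$

**Theorem 2.** *(i) Fix $M>0$ and $C_1\in(C^*,C^{**})$. As $\varepsilon\to0$, uniformly in*
$$C^*\psi_\varepsilon(1-M/\lambda)\le r\le C_1\psi_\varepsilon,\tag{1}$$
*we have*
$$R_\varepsilon(r)=\Phi(-x)+\frac{\varphi(x)}\mu\Big(\frac1{1-a}+\ln\Phi(x)+o(1)\Big).\tag{2}$$

*(ii) For fixed $C\ge C^{**}$ we have $\ln R_\varepsilon(C\psi_\varepsilon)\sim-\omega^2\mu^2/8$.*

**Corollary 1.** *For fixed $C\in(C^*,C^{**})$,*
$$R_\varepsilon(C\psi_\varepsilon)\sim\frac{\exp(a\nu-a^2\mu^2/2)}{\sqrt{2\pi}\,a(1-a)\mu}.$$

**Corollary 2.** *Let $0<\gamma<1$, $q=\Phi^{-1}(1-\gamma)$ and $r_\varepsilon(\gamma)=\inf\{r:R_\varepsilon(r)\le\gamma\}$. Then*
$$\frac{r_\varepsilon(\gamma)}{C^*\psi_\varepsilon}=1+\frac{\theta q}\lambda+\frac\theta{\lambda^2}\Big(\nu_0+\frac{\theta q^2}2+1+\ln(1-\gamma)+o(1)\Big),$$
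*where*
$$\nu_0=\begin{cases}\frac{2\alpha-1}{2\alpha+1}\ln\lambda+\frac2{2\alpha+1}\ln L+\frac12\ln\frac{2\|g'\|^2}{\pi e}&\text{in case (A)},\\[3pt] \frac12\ln\ln\lambda+\ln L-\frac12\ln(\pi e)&\text{in case (B)},\\[3pt] \frac1{2\beta+1}\ln(c_\beta L^2)+\ln2-J_{\beta+1/2}(0)&\text{in case (C)}.\end{cases}$$

**Remark 1.** Theorem 1 of Lepski and Tsybakov is the leading term of Corollary 2. The further terms show how the radius depends on $\gamma$, and that it changes form at $\beta=1/2$.

We now define a test attaining (2). Put
$$n=(L/(\varepsilon\mu))^{2/(2\alpha+1)},\qquad u(s)=n^\alpha f(s/n)/L,\qquad Z(s)=\sqrt n\,Y(s/n)/\varepsilon.$$
With a new Wiener process $W$, the problem becomes
$$dZ(s)=\mu u(s)\,ds+dW(s),\quad0\le s\le n;\qquad H_1:\ \rho(u)\le1,\ \ \sup_{[0,n]}|u|\ge g_0.\tag{3}$$

A *$D$-cutoff* of an interval is a smooth function $0\le\chi\le1$ that equals 1 on the interval, vanishes outside its $D$-neighbourhood, and has transitions of a fixed shape, so that $\chi^{(j)}=O(D^{-j})$. Let $D=e^\mu$, let $\chi$ be a $(D/2)$-cutoff of $[-D/2,D/2]$, and set
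$$k=\frac{\chi g}{\|\chi g\|},\qquad S=\frac{e^{-\mu^2/2}}{n-2D}\int_D^{n-D}\cosh\Big(\mu\int k_s\,dZ\Big)ds.\tag{4}$$

Divide $[0,n]$ into $\lceil n\sqrt\mu\rceil$ equal cells. A *window* is a union of $m=\lceil\mu\rceil$ consecutive cells. It is a *boundary window* if it meets $[0,5D]\cup[n-5D,n]$. Let $\xi_I\in\mathbf R^m$ be the increments of $Z$ over the cells of a window $I$, scaled to unit variance. The *screening test* $\Psi(z,z')$ rejects if $|\xi_I|>z$ for some window, or if $|\xi_I|>z'$ for some boundary window. Define
$$T_h=\max\big\{I\{S>h\},\ \Psi(\mu-x+\mu^{3/4},\ x+\mu^{3/4})\big\}.$$
We shall show that $T_1$ attains (2).

Consider next the problem with a prescribed level:
$$R_\varepsilon(r,\gamma)=\inf_{T:\,\mathbf P_0(T=1)\le\gamma}\ \sup_{f\in\Lambda(r)}\mathbf P_f(T=0).$$
Let $V$ have the Landau law, the 1-stable law with $\mathbf Ee^{-sV}=s^s$ for $s>0$. Let $m_\gamma$ be the mean of $V$ conditioned to lie below its $(1-\gamma)$-quantile, and let $\gamma_E$ be Euler's constant.

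**Theorem 3.** *Fix $0<\gamma<1$ and $M>0$. Uniformly in $|r/(C^*\psi_\varepsilon)-1|\le M/\lambda$,*
$$R_\varepsilon(r,\gamma)=(1-\gamma)\Big[\Phi(-x)-\frac{\varphi(x)}\mu\Big(\ln\frac\mu{\varphi(x)}+\gamma_E-1-m_\gamma+o(1)\Big)\Big].\tag{5}$$
*This is attained by $T_h$, where $h$ is the $(1-\gamma+\Delta/\mu)$-quantile of $S$ under $H_0$.*

Several tools below are borrowed. Average likelihood ratios are compared with scans by Chan and Walther (2013). Our use of size biasing follows the Chen–Stein method (see Arratia, Goldstein and Kochman (2019)). Localization after a change of measure is in the spirit of Siegmund and Yakir (2000). The limit process and the block estimates in Lemma 6 follow the approach of Ibragimov and Has'minskii (1981).

## 3. Preliminary lemmas

The letter $c$ denotes positive constants, and $\lesssim$ hides constant factors. We write $W(v)=\int v\,dW$. Three standard facts are used.

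**(G)** Gaussian measures on a separable Banach space are log-concave (Prékopa (1973), Borell (1974)). Hence the measure of a translate of a convex set is log-concave in the translation, and a continuous convex functional has a log-concave distribution function. For a centred measure and a symmetric convex set, translation does not increase the measure (Anderson's inequality). We apply this to continuous processes such as $s\mapsto W(k_s)$.

**(N)** If $0\le\chi\le1$ and $W'$ is an independent Wiener process, then $\chi\,dY+\varepsilon\sqrt{1-\chi^2}\,dW'$ is an observation of the signal $\chi f$. In particular, multiplying all signals by a number in $(0,1)$ cannot make testing easier.

**(I)** On an interval $I$ of length $\ell$, Taylor's formula and the equivalence of norms on polynomials give
$$\sup_I|v^{(j)}|\lesssim\ell^{-j}\big(\ell^\alpha\rho_I(v)+\ell^{-1/2}\|v\|_I\big),\qquad0\le j\le l,$$
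where $\rho_I$ is the semi-norm over $I$.

### 3.1. Properties of the extremal function

Part (a) of the next lemma is a form of Lemma 1 of Lepski and Tsybakov (2000).

**Lemma 1.** *(a) If $v\in\mathbf L_2$ and $\rho(v)<\infty$, then $v(0)/g_0\le\theta\langle v,g\rangle+(1-\theta)\rho(v)$.*

*(b) If $p=\infty$ and $\beta\le1$, then $g(s)=(g_0-|s|^\beta)_+$. If $\beta\ge1$, then $g$ is Lipschitz and*
$$\sum_{|j|\ge y}\ \operatorname*{ess\,sup}_{[j,j+1]}\,(|g|+|g'|)\lesssim(1+y)^{-c},\qquad y\ge0.\tag{6}$$

*Proof.* By scaling,
$$v(0)\le g_0\|v\|^\theta\rho(v)^{1-\theta}.\tag{7}$$
Apply this to $g+\eta v$, use $\rho(g+\eta v)\le1+\eta\rho(v)$, and differentiate at $\eta=0+$. This gives (a).

For $p=\infty$, the formula for $\beta\le1$ is classical, and $g$ has compact support for $\beta>1$ (Leonov (1997)). For $\beta=1$ and $p<\infty$, Sz.-Nagy (1941) showed that $g/g_0$ equals $(1-c|s|)_+^{p/(p-2)}$, $e^{-c|s|}$ or $(1+c|s|)^{-p/(2-p)}$, according as $p>2$, $p=2$ or $p<2$. This proves (b) in these cases.

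Let $p<\infty$ and $\beta\ge2$. Put
$$E(y)=\int_{|s|>y}(g^2+|g^{(\beta)}|^p),\qquad\delta=E(y)-E(y+\ell),$$
with total variation if $p=1$. Let $\chi$ be an $\ell$-cutoff of $[-y,y]$. By (I) and Leibniz's rule, the transition intervals contribute $O(\delta+\ell^{-p(\alpha+1/2)}\delta^{p/2})$ to $\rho(\chi g)^p$. By (7), $\theta\ln\|\chi g\|+(1-\theta)\ln\rho(\chi g)\ge0$. Applying $\ln z\le z-1$ to $\|\chi g\|^2$ and $\rho(\chi g)^p$, we get
$$E(y+\ell)\lesssim\delta+\ell^{-p(\alpha+1/2)}\delta^{p/2}.$$

If $p\ge2$, take $\ell=1$. Then $E$ decays exponentially, and (6) follows from (I).

If $p<2$, Young's inequality gives $E(y+\ell)\le(1-c)E(y)+\ell^{-d}$ with $d=p(2\alpha+1)/(2-p)>1$. Going from 0 to $y$ in $\lceil y^\eta\rceil$ equal steps, with $\eta>0$ small, yields $E(y)\lesssim y^{-1-c}$. By (I) and the Cauchy–Schwarz inequality, the terms of (6) with $y\le|j|<2y$ have sum $O(\sqrt{yE(y-1)})$. Summing over dyadic ranges finishes the proof. ∎

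In all cases we have
$$\|k-g\|=O(e^{-c\mu}).\tag{8}$$

**Lemma 2.** *Let $\chi$ be a $D$-cutoff with $D\ge1$. If $\rho(u)\le1$ and $u=O(1)$ on the $D$-neighbourhood of its interval, then $\rho(\chi u)\le1+O(D^{-c})$.*

*Proof.* Let $p<\infty$. Divide each transition interval $I$ into pieces of length between $\ell$ and $2\ell$, where $\ell=D^{1/(\beta p)}$. For $j<\beta$, summing the $p$-th powers of (I) gives
$$\|u^{(j)}\|_{\mathbf L_p(I)}\lesssim\ell^{\beta-j}+D^{1/p}\ell^{-j}=2\ell^{\beta-j}.$$
By Leibniz's rule, $\rho(\chi u)\le1+O(\ell/D)$. This suffices because $\beta p>1$.

Let $p=\infty$. By (I), the derivatives $u^{(j)}$, $j\le l$, are bounded on the support of $\chi$. The Hölder constant of $\chi u^{(l)}$ is therefore at most $1+O(D^{l-\beta})$. The other terms of $(\chi u)^{(l)}$, and their derivatives, are $O(1/D)$. ∎

**Lemma 3.** *Let $\mu\to\infty$. Suppose that $u=u^{[\mu]}$ satisfies $\rho(u)\le1$, $u(0)\ge g_0$ and $\sup_{[-2D,2D]}|u|=O(1)$, and that $u\to g$ locally uniformly. Then for each fixed $K$,*
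$$\inf_{|s|\le Kw}\langle u-k,\ k_s+k_{-s}\rangle\ge-o(\mu^{-2}).$$

*Proof.* Note that $w=O(1/\mu)$. If $\beta<1$, then $k=g\ge0$ for large $\mu$, and $u(y)\ge g_0-|y|^\beta$. So $u\ge g$ on the support of $g$. The rest of the support of $g_s$ has length $|s|$, and there $g_s=O(|s|)$ and $u\ge-O(|s|)$. Hence $\langle u-g,g_s\rangle\ge-O(|s|^3)$.

Let $\beta\ge1$. Lemmas 1(a) and 2, applied to $\chi u$, give $\langle u-k,k\rangle\ge-O(e^{-c\mu})$. With $\eta$ the triangular probability density on $[-|s|,|s|]$,
$$\langle u-k,\ k_s+k_{-s}-2k\rangle=-s^2\langle u'-k',\ k'*\eta\rangle.$$
For some $p_1\in(1,\infty)$, the functions $u'-k'$ are uniformly bounded in $\mathbf L_{p_1}$ on the unit subintervals of $[-2D,2D]$. For $\beta=1$ this follows from $\rho(u)\le1$, and for $\beta>1$ from (I). By (6), the region $|y|>y_0$ thus contributes $O(y_0^{-c})$ to the last scalar product. On $[-y_0,y_0]$, we have $u'-k'\to0$ weakly in $\mathbf L_{p_1}$, while $k'*\eta\to g'$ strongly in the dual space. The scalar product therefore tends to zero, uniformly in $|s|\le Kw$. ∎

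### 3.2. The screening test

Let $\Pi$ denote averaging over the cells. The mean of $\xi_I$ has length $\mu\|\Pi u\|_I$. For $z,z'\ge\sqrt m$, Gaussian concentration gives
$$\mathbf P_0(\Psi(z,z')=1)\lesssim\sqrt\mu\,\big(ne^{-(z-\sqrt m)^2/2}+De^{-(z'-\sqrt m)^2/2}\big).\tag{9}$$
Projecting $\xi_I$ on its mean gives
$$\mathbf P_u(\Psi(z,z')=0)\le\Phi(-y)\tag{10}$$
whenever $\mu\|\Pi u\|_I\ge z+y$ for some window, or $\mu\|\Pi u\|_I\ge z'+y$ for some boundary window.

**Lemma 4.** *Let $\varepsilon\to0$ with $\mu\asymp\lambda$. Suppose that $u$ and $t\in[0,n]$, both depending on $\varepsilon$, satisfy $\rho(u)\le1$, $u(t)\ge g_0$ and $U:=\max_I\|\Pi u\|_I=O(1)$.*

*(a) We have $\sup_{[0,n]}|u|=O(1)$, and some window containing $t$ has $\|\Pi u\|_I\ge\omega-o(1)$.*

*(b) If $\min(t,n-t)\to\infty$, then $U\ge1-o(1)$. If moreover $U\le1+o(1)$, then $u(t+\cdot)\to g$ locally uniformly.*

*Proof.* On an interval $I'$ that is a union of cells and has length between 1 and 2, write $u$ as a polynomial $P$ of degree at most $l$ plus a bounded remainder. For large $\mu$ we have $\|P\|_{I'}\le2\|\Pi P\|_{I'}=O(1)$. So $u$ is bounded on $[0,n]$. It is also equicontinuous, by (I) and $\rho(u)\le1$. In particular, $\Pi u-u\to0$ uniformly.

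By reflection, assume $t\le n/2$. Along subsequences, $u(t+\cdot)$ converges locally uniformly on $[0,\infty)$ to a function $v$. Extended to the left by its Taylor polynomial, $v$ satisfies $\rho(v)\le1$ and $v(0)\ge g_0$. Hence $\|v\|_{[0,\infty)}\ge\omega$. The windows have length tending to infinity, so (a) follows.

In (b) the convergence holds on all of $\mathbf R$. By (7) the limit has $\|v\|\ge1$, and equality forces $v=g$ by uniqueness. ∎

### 3.3. The average likelihood ratio

In this subsection $r$ satisfies (1). To prove uniformity it suffices to treat sequences $\varepsilon\to0$ along which $a$ converges, say to $\bar a\in[0,\omega/2)$. Write
$$b=\Phi(-x),\qquad J=J_H(a),\qquad e_a(y)=\int_0^ye^{av}dv.$$
The definitions give
$$x\ge-O(1),\qquad x/\mu=a+O(\mu^{-2}\ln\mu),\qquad\mu x=\mu^2/2-\ln(2n/w)+J.\tag{11}$$
Also, $\ln n=\lambda^2/2+O(\ln\mu)$ and $a^2\mu^2=a^2\lambda^2/(1-2a)\le\lambda^2/2$. Therefore
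$$D/n=O(\Delta e^{-c\mu^2}).\tag{12}$$

Let $\mathbf P_*$ be the mixture of the laws $\mathbf P_{\pm k_t}$ in (3), with uniform sign and uniform $t\in[D,n-D]$. Then $S=d\mathbf P_*/d\mathbf P_0$. With $X_s=\mu\langle k,k_s\rangle+W(k_s)$ and $K\ge1$, define
$$A=\frac{e^{-\mu^2/2}}{n-2D}\int_{|s|\le2D}\cosh(\mu X_s)\,ds,\qquad A^K=\frac{e^{-\mu^2/2}}{2(n-2D)}\int_{|s|\le Kw}e^{\mu X_s}ds.$$
Let $S'$ be independent of $A$, with the law of $S$ under $\mathbf P_0$.

**Lemma 5.** *For every bounded Lipschitz function $\psi$ on $[0,\infty)$,*
$$\mathbf E_0[S\psi(S)]=\mathbf E_*\psi(S)=\mathbf E\psi(A+S')+O\big((\sup|\psi|+\operatorname{Lip}\psi)D/n\big).$$

*Proof.* For $t\in[5D,n-5D]$, let $A_t$ and $S_t$ be the parts of (4) coming from $|s-t|\le2D$ and $|s-t|>4D$. They depend on disjoint parts of the noise, so they are independent under every signal.

Under $\pm k_t$, the variable $A_t$ has the law of $A$, the variable $S_t$ has its null law, and $S-A_t-S_t\ge0$ has mean $O(D/n)$. Under $\mathbf P_0$, the variable $S-S_t\ge0$ has mean $O(D/n)$. The other values of $t$ have prior probability $O(D/n)$. ∎

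**Lemma 6.** *Fix $y_0>0$. There are numbers $\eta_K\to0$ such that, for each fixed $K$ and uniformly in $-4\ln\mu\le y\le y_0$,*
$$b+\Delta(e_a(y)-o(1))\le\mathbf P(A\le e^y)\le\mathbf P(A^K\le e^y)\le b+\Delta(e_a(y)+\eta_K+o(1)).\tag{13}$$
*Moreover, for all real $y$,*
$$|\mathbf P(A\le e^y)-b|\lesssim\Delta\,(|y|+e^{3y/4}).\tag{14}$$

*Proof. Step 1: separating one Gaussian variable.* Let $\zeta=W(k)$. The process $W^\perp(v)=W(v)-\zeta\langle v,k\rangle$ is independent of $\zeta$. For $v=\pm k_{w\tau}-k$ we have $\langle v,k\rangle=-\|v\|^2/2$. Hence (11) gives
$$\ln A=\mu(\zeta+x)-J'+\ln\sum_\pm\int_{|\tau|\le2D/w}\exp\Big(\mu W^\perp(v)-\frac{\mu^2+\mu\zeta}2\|v\|^2\Big)d\tau,\tag{15}$$
where $J'=J+\ln(1-2D/n)$. The same formula holds for $A^K$, with only the plus sign and $|\tau|\le K$.

Let $Q^+$ be the last term of (15) with $\mu^2+\mu\zeta$ replaced by $(1-a-2\mu^{-1/2})\mu^2$. Let $Q^-_K$ be the corresponding term for $A^K$ with $(1-a+2\mu^{-1/2})\mu^2$ instead. Both are independent of $\zeta$. On the event $|\zeta+x|\le\sqrt\mu$,
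$$\mu(\zeta+x)-J'+Q_K^-\le\ln A^K\le\ln A\le\mu(\zeta+x)-J'+Q^+.\tag{16}$$

*Step 2: the limits of $Q^+$ and $Q_K^-$.* As $s\to0$, the quantity $\|g_s-g\|^2$ is equivalent to
$$\|g'\|^2s^2,\qquad\tfrac12s^2\ln(1/|s|),\qquad c_\beta|s|^{2\beta+1}$$
in cases (A), (B), (C) respectively. In case (A) this holds because $g'\in\mathbf L_2$, by Lemma 1. In case (B) it follows from $g'(y)^2=1/(4|y|)$ near zero. In case (C) it follows by the substitution $y\mapsto sy$.

By (8), therefore, $\mu\|k_{w\tau}-k_{w\tau'}\|\to|\tau-\tau'|^H$ locally uniformly. So, for the plus sign, the mean and covariance of the exponents in $Q^+$ and $Q^-_K$ converge locally uniformly to those of $B_H(\tau)-(1-\bar a)|\tau|^{2H}/2$. Approximation in $\mathbf L_1(\mathbf P)$ by Riemann sums shows that the integrals over $[-K,K]$ converge in law. In particular, $Q^-_K$ tends in law to $Q_{\bar a,K}$, the analogue of $Q_{\bar a}$ over $[-K,K]$.

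Let $\mathcal I$ be the part of $e^{Q^+}$ given by one sign and $\tau\in[j,j+1]$. Let $v^j$ be the value of $v$ at $\tau=j$, and put $z=\mu\|v^j\|$. On this block $\mu\|v-v^j\|\le z_0$ for a constant $z_0$. Since $1-a-2\mu^{-1/2}\ge0.6$,
$$\mathcal I\le e^{\mu W^\perp(v^j)-0.3(z-z_0)_+^2}\int_j^{j+1}e^{\mu W^\perp(v-v^j)}d\tau.$$
The Cauchy–Schwarz and Jensen inequalities give
$$\mathbf E\,\mathcal I^{1/4}\lesssim e^{z^2/16-0.075(z-z_0)_+^2}\lesssim e^{-z^2/100}.$$

The function $\|g_s-g\|^2$ is regularly varying at zero with index $2H>1$, and it is bounded below outside any neighbourhood of zero. By Potter's bound and (8), $z^2\ge c\min(|j|,\mu^2)$ for the plus sign. Since $\inf_s\|g_s+g\|>0$, we have $z^2\ge c\mu^2$ for the minus sign. There are $e^{O(\mu)}$ blocks. Thus $\sum\mathbf E\,\mathcal I^{1/4}$, taken over all blocks except the plus blocks in $[-K,K]$, is $O(e^{-cK})+o(1)$.

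It follows that $Q^+\to Q_{\bar a}$ in law and $\mathbf Ee^{Q^+/4}=O(1)$. By Jensen's inequality on $[0,1]$, both $Q^+$ and $Q_K^-$ exceed a Gaussian variable with bounded mean and variance. The same estimates apply to $Q_a$ itself. By dominated convergence they show that $J_H$ is finite and continuous.

*Step 3: proof of (13).* We have $\mathbf P(\zeta+x<-\sqrt\mu)=o(\Delta)$. If $\zeta+x>\sqrt\mu$, all four expressions in (16) are at least $\mu^{3/2}-J'+Q_K^-$, because $A^K$ increases with $\zeta$. This last quantity is below $y_0$ with probability $O(e^{-c\mu^3})=o(\Delta)$. Hence, for all $y\le y_0$,
$$\mathbf E\,\Phi\Big(-x+\frac{y+J'-Q^+}\mu\Big)-o(\Delta)\le\mathbf P(A\le e^y)\le\mathbf P(A^K\le e^y)\le\mathbf E\,\Phi\Big(-x+\frac{y+J'-Q_K^-}\mu\Big)+o(\Delta).\tag{17}$$
Now use the identity
$$\Phi(-x+z/\mu)=b+\Delta\int_0^ze^{xv/\mu-v^2/(2\mu^2)}dv.\tag{18}$$
For $-4\ln\mu\le y\le y_0$, (11) and the moment bounds of Step 2 show that each expectation in (17) equals
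$$b+\Delta\big(e_a(y)+e^{ay}\,\mathbf Ee_a(J'-Q)+o(1)\big),\qquad Q=Q^+\text{ or }Q_K^-.$$
Here $e^{ay}$ is bounded. By uniform integrability, $\mathbf Ee_a(J'-Q^+)$ tends to $\mathbf Ee_{\bar a}(J_H(\bar a)-Q_{\bar a})$, which is zero by the definition of $J_H$. For $Q^-_K$ the limit is $\mathbf Ee_{\bar a}(J_H(\bar a)-Q_{\bar a,K})$, which decreases to zero as $K\to\infty$. This proves (13).

*Step 4: proof of (14).* The upper bound for $y<0$ and the lower bound for $y>0$ follow from (13) at $y=0$, by monotonicity. The lower bound for $y<0$ follows from (17), since the integrand in (18) is bounded for $v\le0$.

For $y\ge0$, Jensen's inequality gives
$$\ln A\ge\mu x-O(1)+\mu W(\bar k),\qquad\bar k=\int_0^1k_{w\tau}d\tau,$$
where $1\ge\|\bar k\|\ge\langle\bar k,k\rangle\ge1-O(\mu^{-2})$. So $\mathbf P(A\le e^y)\le\Phi(-x+(1.1y+O(1))/\mu)$. Apply (18) and $x/\mu\le1/2$. ∎

The next lemma shows that no member of the alternative is appreciably harder for $T_h$ than the mixture $\mathbf P_*$. Put $F(y)=\mathbf P_0(S\le y)$.

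**Lemma 7.** *Suppose that $h\le1$ and $\ln F(h-1/\mu)=O(\mu\Delta)$. Then, for small $\varepsilon$,*
$$\mathbf P_0(T_h=1)\le1-F(h)+\Delta/\mu,\qquad\sup_{H_1}\mathbf P_u(T_h=0)\le\mathbf P_*(S\le h)+o(\Delta).$$

*Proof.* By (11), $\ln n=((\mu-x)^2-x^2)/2+O(\ln\mu)$. So (9) bounds the level of the screening test by $O(e^{-x^2/2-c\mu^{3/2}})$. This gives the first claim.

By (10), the screening test misses $u$ with probability $o(\Delta)$, unless $\|\Pi u\|_I\le1+2\mu^{-1/4}$ for all windows and $\|\Pi u\|_I\le2x/\mu+2\mu^{-1/4}$ for all boundary windows. Take any sequence of alternatives satisfying these bounds. By symmetry, assume $u(t)\ge g_0$ for some $t\in[0,n]$. Since $2\bar a<\omega$, Lemma 4 shows that $t\in[5D,n-5D]$ and that $u(t+\cdot)$ satisfies the assumptions of Lemma 3.

Under $u$, the variable $A_t$ is at least a copy of $A^K$ whose exponent has been increased by
$$d(s)=\mu^2\langle u(t+\cdot)-k,\ k_s\rangle.$$
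By (G), the probability that this modified integral is at most $y$ is log-concave in $d$. It is unchanged when $d$ is replaced by $d(-\cdot)$, since $(X_{-s})$ has the law of $(X_s)$. Hence it does not decrease when $d$ is replaced by its even part. By Lemma 3, the even part is at least $-o(1)$. Thus
$$\mathbf P_u(A_t\le y)\le\mathbf P(A^K\le ye^{o(1)}).$$
Let $\delta=\mu^{-3}$. Using (13) and then letting $K\to\infty$, we obtain
$$\mathbf P_u(A_t\le y)\le\mathbf P(A\le y+\delta)+o(\Delta)\quad\text{uniformly in }y\le1.$$

The variable $S_t$ is independent of $A_t$, and it is an even convex functional of the data. By Anderson's inequality it is stochastically larger under $u$ than under $H_0$. Under $H_0$, the difference $S-S_t$ exceeds $\delta$ with probability $O(D/(n\delta))$. Together with (12), and Lemma 5 for a piecewise linear $\psi$, this yields
$$\mathbf P_u(S\le h)\le\mathbf P(A+S'\le h+2\delta)+o(\Delta)\le\mathbf P_*(S\le h+3\delta)+o(\Delta).$$
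Finally, $\ln F$ is concave by (G). Therefore
$$\mathbf P_*(h<S\le h+3\delta)\le2\big(F(h+3\delta)-F(h)\big)\le6\delta\mu\,|\ln F(h-1/\mu)|=o(\Delta).\qquad∎$$

## 4. Proofs of Theorems 1–3

**Proof of Theorem 1(i).** The class $\mathcal F^\circ$ is equicontinuous and closed under uniform limits, and its members have uniformly bounded oscillation. The functional $\mathcal B$ is positive, and comparison in total variation gives
$$|\mathcal B(f)-\mathcal B(\tilde f)|\le\|f-\tilde f\|_{[0,1]}/\varepsilon.\tag{19}$$
A test based on $|Y(1)|$ shows that $\mathcal B(f)\to0$ as $f(0)\to\infty$. So a maximizer $f^\circ$ exists, by the Arzelà–Ascoli theorem.

The acceptance region $\mathcal C=\{S_{f^\circ}\le1\}$ is convex, and it is invariant under shifts and the change of sign. Hence
$$\mathbf E_0[S_fI_{\mathcal C}]=\mathbf P_f(\mathcal C)\quad\text{for all }f\in\mathcal F^\circ.\tag{20}$$
Also, $\mathbf P_0(S_{f^\circ}=1)=0$, because $S_{f^\circ}$ is strictly convex along the direction $f^\circ$.

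Let $f\in\mathcal F^\circ$ with $f(0)\ge r$, and put $f^\eta=(1-\eta)f^\circ+\eta f$. The map $\eta\mapsto S_{f^\eta}$ is differentiable in $\mathbf L_1(\mathbf P_0)$; call its derivative at zero $\dot S$. By maximality, dominated convergence and (20),
$$0\ge\frac d{d\eta}\mathcal B(f^\eta)\Big|_{0+}=\mathbf E_0[\dot SI_{\mathcal C}]=\frac d{d\eta}\mathbf P_{f^\eta}(\mathcal C)\Big|_{0+}.$$
The function $\eta\mapsto\mathbf P_{f^\eta}(\mathcal C)$ is positive, and it is log-concave by (G). It is therefore nonincreasing on $[0,1]$, so $\mathbf P_f(\mathcal C)\le\mathbf P_{f^\circ}(\mathcal C)$.

By invariance, this inequality holds throughout the periodic alternative. The risk of the test is thus $1-\mathbf P_0(\mathcal C)+\mathbf P_{f^\circ}(\mathcal C)=\mathcal B(f^\circ)$. No test does better, since $\mathcal B(f^\circ)$ is a Bayes risk. ∎

**Proof of Theorem 1(ii).** Every periodic alternative agrees on $[0,1]$ with a member of $\Lambda(r)$: extend it by its Taylor polynomials at the end-points. This gives the first inequality.

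For the second, work in (3), where now $\mu\asymp\lambda$. In this proof only, take $D=\min(\sqrt n,e^{\omega^2\mu^2/16})$, and use $\Psi(2\lambda,\omega\mu/2)$. Its level is $O(\varepsilon^c)$ by (9). By (10), it misses $u$ with probability $O(\varepsilon^c)$, unless $\|\Pi u\|_I\le3\lambda/\mu$ for all windows and $\|\Pi u\|_I\le3\omega/4$ for all boundary windows. By Lemma 4, the remaining alternatives are uniformly bounded on $[0,n]$ and satisfy $|u|\ge g_0$ somewhere in $[5D,n-5D]$.

Let $\chi$ be a $D$-cutoff of $[2D,n-2D]$. By Lemma 2, $\rho(\chi u)\le1+\eta$ with $\eta=O(\varepsilon^c)$. The same bound holds for the $n$-periodic extension of $\chi u$. For $p=\infty$ this uses that $(\chi u)^{(l)}$ is bounded and that the supports in different periods are $2D$ apart.

By (N), we can turn the data into an observation of $\chi u/(1+\eta)$ and apply the periodic minimax test. Combining it with the screening test gives
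$$R_\varepsilon(r)\le R_\varepsilon^\circ(r/(1+\eta))+O(\varepsilon^c).$$
Let $f^\circ$ be a maximizer for the radius $r/(1+\eta)$. A rescaled smooth bump gives $\tilde f\in\mathcal F^\circ$ with $\tilde f(0)=2r$ and $\|\tilde f\|_{[0,1]}=O(\varepsilon\lambda)$. Then $f=(1-\eta)f^\circ+\eta\tilde f$ belongs to $\mathcal F^\circ$ and has $f(0)\ge r$. By (19) and (N),
$$R^\circ_\varepsilon(r)\ge\mathcal B(f)\ge\mathcal B((1-\eta)f^\circ)-O(\eta\lambda)\ge\mathcal B(f^\circ)-O(\eta\lambda).$$
Since $\mathcal B(f^\circ)=R^\circ_\varepsilon(r/(1+\eta))$, the proof is complete. ∎

**Proof of Theorem 2(i).** We first compute the Bayes risk $\mathbf E_0\min(S,1)$. Let $\psi$ be Lipschitz, with $\psi(\infty)=0$ and $|\psi'(s)|\lesssim(1+s)^{-2}$. Then
$$\mathbf E\psi(s+A)-b\psi(s)=-\int_0^\infty\psi'(s+v)\big(\mathbf P(A\le v)-b\big)dv.$$
Lemmas 5 and 6, (12) and dominated convergence give
$$\mathbf E_0[(S-b)\psi(S)]=\Delta\big(\mathbf E_0G_\psi(S)+o(1)\big),\qquad G_\psi(s)=-\int_0^\infty\psi'(s+v)\,e_a(\ln v)\,dv.\tag{21}$$
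The functions $G_\psi$ are uniformly bounded. The choice $\psi(s)=(s-b)/(1+(s-b)^2)$ gives
$$\mathbf E_0\frac{(S-b)^2}{1+(S-b)^2}=O(\Delta).\tag{22}$$
In particular, $S-b\to0$ in probability.

Next take $\psi(s)=1$ for $s\le1$ and $\psi(s)=(1-b)/(s-b)$ for $s>1$. Then $(s-b)\psi(s)=\min(s,1)-b$. Since $1-b=\Phi(x)$ is bounded away from zero, $\psi$ is admissible and the functions $G_\psi$ are equicontinuous at $b$. Integration by parts gives
$$G_\psi(b)=e_a(\ln\Phi(x))+\frac{\Phi(x)^a}{1-a}=\ln\Phi(x)+\frac1{1-a}+o(1).$$
The last step uses $a\ln\Phi(x)\to0$, which follows from (11). By (21), $\mathbf E_0\min(S,1)$ equals the right side of (2).

*Upper bound.* By (22), $1-F(1-1/\mu)=O(\Delta)$. Lemma 7 then bounds the risk of $T_1$ by
$$\mathbf P_0(S>1)+\mathbf P_*(S\le1)+o(\Delta)=\mathbf E_0\min(S,1)+o(\Delta).$$

*Lower bound.* By Lemma 2, $\rho(\chi g)\le1+\lambda^{-3}$ for small $\varepsilon$. So the shifts of $\pm\chi g/(1+\lambda^{-3})$ correspond to members of $\Lambda(r/(1+\lambda^{-3}))$. They are the signals $\pm k_t$ multiplied by a number less than 1. By (N),
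$$R_\varepsilon\big(r/(1+\lambda^{-3})\big)\ge\mathbf E_0\min(S,1).$$
Apply this with $r(1+\lambda^{-3})$ in place of $r$, enlarging $C_1$ slightly. The replacement changes $x$ by $o(1/\mu)$, and hence changes the right side of (2) by $o(\Delta)$. ∎

**Proof of Theorem 2(ii).** Testing against single functions that approach the infimum defining $\omega$ gives $R_\varepsilon\ge2\Phi(-\omega\mu/2)$.

For the upper bound, use $\Psi((1-\omega/2)\mu,\ \omega\mu/2)$ with $D=e^\mu$. As $C\ge C^{**}$, we have $\lambda^2\le(1-\omega)\mu^2$. So (9) bounds the level by $\exp(-\omega^2\mu^2/8+o(\mu^2))$. By Lemma 4, uniformly over the alternative, either some window has $\|\Pi u\|_I\ge1-o(1)$, or some boundary window has $\|\Pi u\|_I\ge\omega-o(1)$. By (10), the error of the second type obeys the same bound. ∎

**Proof of Corollaries 1 and 2.** For Corollary 1, insert $\Phi(-x)\sim\varphi(x)/(a\mu)$ and $x^2/2=a^2\mu^2/2-a\nu+o(1)$ into (2).

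For Corollary 2, note that $\mu=\lambda+O(1)$ implies $a\to0$ and $\nu=\nu_0+o(1)$. By (2) and the monotonicity of $R_\varepsilon$, at $r_\varepsilon(\gamma)$ we have $x=q+(1+\ln(1-\gamma)+o(1))/\mu$. Equivalently,
$$(\mu-q)^2=\lambda^2+2\nu_0+q^2+2+2\ln(1-\gamma)+o(1).$$
It remains to expand $(\mu/\lambda)^\theta$. ∎

**Proof of Theorem 3.** Here $x$ is bounded, $a=O(1/\mu)$ and $\Delta\asymp1/\mu$. Let $\mathcal E$ be a standard exponential variable independent of $A$. Then $\mathbf Ee^{-zA}=\mathbf P(A\le\mathcal E/z)$ and $\mathbf E\ln\mathcal E=-\gamma_E$. Lemma 6 gives
$$\mathbf Ee^{-zA}=b-\Delta(\gamma_E+\ln z+o(1))$$
uniformly for $1\le z=O(\mu)$. For $0<z<1$ it gives $\mathbf Ee^{-zA}=b+O(\Delta z^{-3/4})$.

Put $\mathcal L(z)=\mathbf E_0e^{-zS}$. By Lemma 5,
$$-\mathcal L'(z)=\mathcal L(z)\,\mathbf Ee^{-zA}+O((1+z)D/n).$$
Jensen's inequality gives $\mathcal L(z)\ge e^{-z}$. So, by (12), the error divided by $\mathcal L(z)$ is $O(e^{-c\mu^2})$ for $z=O(\mu)$. Integrating, we find for each fixed $s>0$
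$$-\ln\mathcal L(s/\Delta)=bs/\Delta-s\big(\ln(s/\Delta)+\gamma_E-1\big)+o(1).$$
Thus the variables
$$V_\varepsilon=(S-b)/\Delta+\ln(1/\Delta)+\gamma_E-1$$
satisfy $\mathbf E_0e^{-sV_\varepsilon}\to s^s$. Convergence of Laplace transforms on an open interval to the transform of a probability law implies weak convergence (Mukherjea, Rao and Suen (2006)). Hence $V_\varepsilon\to V$ in law. The negative parts of $V_\varepsilon$ are uniformly integrable, since $\mathbf E_0e^{-V_\varepsilon}$ is bounded.

The null law of $S$ has no atoms, by strict convexity along $k_{n/2}$, and $V$ has a positive density. Let $F(h_0)=1-\gamma$. By the Neyman–Pearson lemma, the least error against $\mathbf P_*$ at level $\gamma$ is
$$\mathbf E_0[S;\,S\le h_0]=(1-\gamma)\big[b-\Delta\big(\ln(1/\Delta)+\gamma_E-1-m_\gamma+o(1)\big)\big].$$
This is the right side of (5). It yields the lower bound exactly as in the proof of Theorem 2(i).

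Now let $F(h)=1-\gamma+\Delta/\mu$. The convergence of $V_\varepsilon$ shows that $h<1$ for small $\varepsilon$ and that $F(h-1/\mu)$ stays away from zero. By Lemma 7, $T_h$ has level at most $\gamma$, and its error of the second type is at most
$$\mathbf E_0[S;\,S\le h]+o(\Delta)\le\mathbf E_0[S;\,S\le h_0]+\Delta/\mu+o(\Delta).\qquad∎$$

## 5. Examples and remaining questions

**Example 1.** *The Lipschitz class* ($\beta=1$, $p=\infty$). Here $g(s)=((3/2)^{1/3}-|s|)_+$, $\|g'\|^2=12^{1/3}$ and $\omega=2^{-1/2}$. The two thresholds are
$$C^*=(2L)^{1/3},\qquad C^{**}=(2+\sqrt2)^{1/3}C^*.$$
Corollary 2 holds with $\theta=2/3$, $\lambda^2=\frac43\ln(1/\varepsilon)$ and
$$\nu_0=\frac13\ln(\lambda L^2)+\frac12\ln\frac{2\cdot12^{1/3}}{\pi e}.$$

**Example 2.** *The Sobolev class with $\beta=1$, $p=2$.* Here $g(s)=e^{-|s|}$. The sharp inequality $v(0)^2\le2\|v\|_{[0,\infty)}\|v'\|_{[0,\infty)}$ gives $\omega=1/2$. Thus $C^*=2^{1/4}\sqrt L$ and $C^{**}=\sqrt{2L}$. The quantity $\nu_0=\ln L+\frac12\ln(2/(\pi e))$ does not depend on $\varepsilon$. For $C^*<C<C^{**}$, put $\kappa=(C/C^*)^2$, so that $a=(1-\kappa^{-2})/2$. Then
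$$R_\varepsilon(C\psi_\varepsilon)\sim\frac{(2L)^ae^{-aJ_1(a)}}{2\sqrt\pi\,\kappa\,a(1-a)}\cdot\frac{\varepsilon^{a^2\kappa^2}}{\sqrt{\ln(1/\varepsilon)}}.$$

Some questions are not settled here. The function $f^\circ$ of Theorem 1 is characterized variationally and not in closed form. For $C\ge C^{**}$ we have the exponent of the risk but not the factor in front of it. For fixed $C<C^*$ we do not determine the exact order of $1-R_\varepsilon(C\psi_\varepsilon)$. Finally, all our tests use the values of $\beta,p,L$ and $r$.
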